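\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\da}{\mathord{\downarrow}}
\newcommand{\ua}{\mathord{\uparrow}}
\newcommand{\set}[2]{\{#1\mid#2\}}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathfrak{B}(P_a,\mathcal{F}_\tau)}
\newcommand{\lft}{\triangleleft}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Idl}{Idl}
\DeclareMathOperator{\vc}{vc}
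\DeclareMathOperator{\Forb}{Forb}

\begin{document}

\begin{frontmatter}

\title{Continuous Domains over a Fixed Formal Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Guo and Li represented every continuous domain by a formal context equipped with a kernel operator and a selection of finite sets of attributes. In this paper the context is fixed, and the domains obtained by varying the operator and the selection are determined. It is shown that some subcontext of a given context represents all $\omega$-continuous domains if and only if the given context contains the context of the binary tree. Some subcontext represents a non-algebraic domain if and only if the given context contains one of four explicit countable contexts, none of which can be omitted. Moreover, a context of VC-dimension one suffices for all $\omega$-continuous domains, whereas for each $d\in\{1,2,\dots,\infty\}$ there is an algebraic lattice with $\aleph_1$ compact elements that needs VC-dimension exactly $d$. As an application, we decide which classes of contexts defined by forbidden finite subcontexts represent only algebraic domains, all $\omega$-continuous domains, or all continuous domains.
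\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) starts from a table, called a formal context, that records which objects have which attributes. The table determines a complete lattice of concepts, and every complete lattice arises from some table~\cite{GW}. Much of the theory consists in reading properties of the lattice from patterns in the table.

Domain theory studies ordered sets whose elements are approximated by simpler ones~\cite{GHK}. In an algebraic domain the approximants can be taken to be compact. Computation with real numbers requires the wider class of continuous domains, and the $\omega$-continuous ones, which have a countable basis, are those used most often.

Zhang and Shen~\cite{ZS} connected the two subjects by representing algebraic lattices through approximable concepts. Hitzler, Kr\"otzsch and Zhang~\cite{HKZ} made this correspondence categorical, and Huang, Li and Guo~\cite{HLG} extended it to algebraic domains. Wang, Guo and Li~\cite{WGL} reached all continuous domains by adding two parameters to a context: a kernel attribute operator $\tau$ and a selection $\FF$ of finite sets of attributes.

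Their theorem builds the context from the domain. In FCA, however, the context is the given data, and only $\tau$ and $\FF$ are at our disposal. This raises a question that does not seem to have been considered: \emph{which continuous domains can be obtained from a given context, and how can this be seen in the table?} Let us say that a context \emph{carries} a domain if some choice of $\tau$ and $\FF$ produces it. After describing the carried domains in order-theoretic terms (Theorem~\ref{t:rep}), we prove the following.
\begin{enumerate}[(1)]
\item A context has a subcontext carrying all $\omega$-continuous domains if and only if it contains the context of the binary tree. To carry all of them it is enough to carry one, the function space of the unit interval (Theorem~\ref{t:tree}).
\item A context has a subcontext carrying a non-algebraic domain if and only if it contains one of four countable contexts, none of which contains another (Theorem~\ref{t:four} and Proposition~\ref{p:min}).
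\item The least VC-dimension of a context carrying a domain is at most one if the domain has a countable basis. It takes each of the values $1,2,\dots,\infty$ on algebraic lattices with $\aleph_1$ compact elements (Theorem~\ref{t:vc}).
\item For a class given by forbidden finite subcontexts, simple tests on the forbidden tables decide whether it carries a non-algebraic domain, all $\omega$-continuous domains, or all continuous domains (Theorem~\ref{t:forb}).
\end{enumerate}
Example~\ref{e:random} shows that the passage to subcontexts in (1) and (2) is necessary.

Two lines of earlier work are close to these results. The relation between dense chains and the loss of algebraicity under projections goes back to Hofmann, Mislove and Stralka~\cite{HMS} and Huth~\cite{Huth}, and Jia, Li and Luan~\cite{JLL} showed that every non-algebraic continuous domain retracts onto the unit interval. Corollary~\ref{c:basic}(2) below is an adaptation of these ideas. Secondly, the rationals, the binary tree, and orders that combine a dense order with an enumeration appear as obstructions in the work of Pouzet and Zaguia~\cite{PZ}, Chakir and Pouzet~\cite{CP}, and Pouzet, Si Kaddour and Zaguia~\cite{PSZ}. Those papers concern chains of ideals and intersections of scattered linear orders or Ferrers relations. Our problem is to pass from a configuration of finitely generated concepts, with no bound on the number of generators, to a configuration of single attributes.

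Section~2 fixes the notation and states the results that are used. Section~3 treats a single context and proves (1) and (2). Section~4 treats classes of contexts and proves (3) and (4). Section~5 lists some remaining questions.

\section{Preliminaries}

\subsection{Domain theory}

We follow~\cite{GHK}, where the domain-theoretic facts below can be found. Domains are nonempty, $K(D)$ is the poset of compact elements of $D$, and $\II$ is the continuous lattice $[0,1]$. An \emph{embedding} of posets is a map that preserves and reflects the order.

The algebraic domain of ideals of a poset $X$ is written $\Idl(X)$. A \emph{projection} is a Scott-continuous self-map $k$ with $k\circ k=k\leq\mathrm{id}$. Its image is closed under directed suprema. If $B$ is a basis of a continuous domain $D$, then $I\mapsto\set{b\in B}{b\ll\bigvee I}$ is a projection of $\Idl(B)$ whose image is isomorphic to $D$.

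For a continuous lattice $D$, the Scott-continuous self-maps form a continuous lattice $[D\to D]$, in which suprema and finite infima are pointwise. It is $\omega$-continuous if $D$ is. The lattice of open sets of a space $C$ is written $\mathcal{O}(C)$.

Every countable poset $X$ embeds in the poset of nonempty clopen subsets of the Cantor space. Indeed, the sets $\da x$ generate a countable Boolean algebra, and this embeds in the countable atomless one.

\subsection{Formal concept analysis}

A \emph{formal context} $\PP=(P_o,P_a,\vDash)$ consists of nonempty sets of objects and attributes and a relation between them. A \emph{subcontext} is obtained by restricting both sets. We say that $\PP$ \emph{contains} every context isomorphic to one of its subcontexts.

For $B\subseteq P_a$, let $B''$ be the set of attributes shared by all objects that have every attribute in $B$. It is convenient to record the objects that \emph{fail} an attribute:
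\[
N(m)=\set{g\in P_o}{g\nvDash m},\qquad N(B)=\bigcup_{m\in B}N(m).
\]
The sets $N(m)$ determine the context, and
\begin{equation}\label{e:N}
F\subseteq G''\iff N(F)\subseteq N(G).
\end{equation}
Thus the poset
\[
S(\PP)=\big(\set{N(F)}{F\subseteq P_a\text{ finite and nonempty}},\subseteq\big)
\]
is a copy of the poset of concepts $F''$ generated by such sets $F$.

\begin{definition}[\cite{WGL}]
A \emph{kernel attribute operator} on $\PP$ is a self-map $\tau$ of the powerset of $P_a$ such that, with $\ce{B}=\tau(B'')$,
\[
\ce{B}\subseteq B'',\qquad \tau(\ce{B})=\ce{B},\qquad B\subseteq B_1\Rightarrow\ce{B}\subseteq\ce{B_1}.
\]
A \emph{$\tau$-consistent selection} is a nonempty family $\FF$ of nonempty finite subsets of $P_a$ satisfying
\begin{enumerate}
\item[\bf(CA1)] for $F\in\FF$ and finite $M\subseteq\ce{F}$, some $G\in\FF$ has $M\subseteq\ce{G}$ and $G\subseteq\ce{F}$.
\end{enumerate}
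A set $Q\subseteq P_a$ is a \emph{continuous formal concept} if
\begin{enumerate}
\item[\bf(CA2)] for every finite $M\subseteq Q$, some $F\in\FF$ has $M\subseteq\ce{F}\subseteq Q$.
\end{enumerate}
The poset of these concepts under inclusion is written $\BB$.
\end{definition}

Since $\ce{G''}=\ce{G}$, equation~\eqref{e:N} gives
\begin{equation}\label{e:mono}
F\subseteq\ce{G}\ \Longrightarrow\ N(F)\subseteq N(G)\ \Longrightarrow\ \ce{F}\subseteq\ce{G}.
\end{equation}

\begin{proposition}[{\cite[Section 3.2]{WGL}}]\label{p:wgl}
The poset $\BB$ is a continuous domain with basis $\set{\ce{F}}{F\in\FF}$, and its directed suprema are unions. Its elements have the following properties.
\begin{enumerate}[(1)]
\item Each $Q$ is the directed union of the sets $\ce{F}$ with $F\in\FF$ and $F\subseteq Q$.
\item $Q_1\ll Q_2$ if and only if some $F\in\FF$ has $Q_1\subseteq\ce{F}$ and $F\subseteq Q_2$.
\end{enumerate}
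Every continuous domain is isomorphic to $\BB$ for some $\PP$, $\tau$ and $\FF$.
\end{proposition}

\subsection{Partition theorems}

Let $W$ be the set of finite words over $\{0,1\}$, and $W^{\leq2}$ the set of words of length at most two. Write $u\preceq v$ if $u$ is a prefix of $v$, write $u\prec v$ if it is a proper prefix, and put $W_u=\set{v}{u\preceq v}$. Write $v\lft u$ if $r0\preceq v$ and $r1\preceq u$ for some word $r$. The \emph{Kleene--Brouwer order} is the linear order
\[
v\leq_{KB}u\iff u\preceq v\ \text{ or }\ v\lft u .
\]
It contains a copy of $\mathbb{Q}$, namely the words $w01$ in which $w$ is a concatenation of blocks $00$ and $1$.

A map $e$ from $W$ or $W^{\leq2}$ to $W$ is a \emph{tree map} if $e(s)i\preceq e(si)$ whenever $si$ is in its domain, and words of equal length have images of equal length. Tree maps preserve $\prec$ and $\lft$. Their images are the strong subtrees of $W$.

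\begin{theorem}[Milliken~\cite{Mil}]\label{t:mil}
For every finite colouring of the tree maps $e:W^{\leq2}\to W$, there is a tree map $\varphi:W\to W$ such that all the maps $\varphi\circ e$ have the same colour.
\end{theorem}

\begin{theorem}[Product Ramsey theorem~\cite{GRS}]\label{t:prod}
For all $d,n\geq1$ there is $R$ with the following property. For every $n$-colouring of the $d$-tuples of two-element subsets of $\{1,\dots,R\}$, there are four-element sets $H_1,\dots,H_d\subseteq\{1,\dots,R\}$ such that all tuples $(A_1,\dots,A_d)$ with $A_k\subseteq H_k$ have the same colour.
\end{theorem}

\section{Representations over a fixed formal context}

This section determines the domains that one context can produce, and relates them to its subcontexts.

\subsection{Representation theorem for a fixed context}

\begin{definition}
A formal context $\PP$ \emph{carries} a continuous domain $D$ if $D\cong\BB$ for some kernel attribute operator $\tau$ on $\PP$ and some $\tau$-consistent selection $\FF$. A class of contexts carries $D$ if one of its members does.
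\end{definition}

\begin{theorem}[Representation theorem]\label{t:rep}
A context $\PP$ carries $D$ if and only if $D$ is isomorphic to the image of a projection of $\Idl(X)$ for some nonempty subposet $X$ of $S(\PP)$. In this case $\tau$ can be chosen to be an interior operator.
\end{theorem}

\begin{proof}
Let $D=\BB$ and $X=\set{N(F)}{F\in\FF}$. For $Q\in D$ and $I\in\Idl(X)$ put
\begin{align*}
e(Q)&=\set{x\in X}{x\subseteq N(F)\text{ for some }F\in\FF\text{ with }F\subseteq Q},\\
p(I)&=\bigcup\set{\ce{F}}{F\in\FF,\ N(F)\in I}.
\end{align*}
By Proposition~\ref{p:wgl}(1), $e(Q)$ is nonempty, and any $F_1,F_2\in\FF$ contained in $Q$ lie in $\ce{G}$ for some $G\in\FF$ with $G\subseteq Q$. So $e(Q)$ is an ideal, by~\eqref{e:mono}. The union defining $p(I)$ is directed, again by~\eqref{e:mono}, so $p(I)\in D$. Both maps preserve directed unions; for $e$ this uses the finiteness of the members of $\FF$.

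Proposition~\ref{p:wgl}(1) and~\eqref{e:mono} give $p(e(Q))=Q$. If $G\in\FF$ and $G\subseteq p(I)$, then $G\subseteq\ce{F}$ for some $F$ with $N(F)\in I$, and so $N(G)\in I$. Hence $e(p(I))\subseteq I$. Thus $e\circ p$ is a projection whose image is isomorphic to $D$.

Conversely, let $k$ be a projection of $\Idl(X)$ with image $E$. For $x\in X$ choose a nonempty finite $F_x$ with $N(F_x)=x$, and put $\Phi(I)=\bigcup_{x\in I}F_x$ for $I\in\Idl(X)$. If $F_z\subseteq\Phi(I)$, then $z$ is contained in a finite union of members of $I$, so $z\in I$. Hence $\Phi$ is an embedding, and it clearly preserves directed unions. Define
\[
\tau(B)=\bigcup\set{\Phi(I)}{I\in E,\ \Phi(I)\subseteq B},\qquad \FF=\set{F_x}{x\in X}.
\]
Then $\tau$ is an interior operator, and therefore a kernel attribute operator. By~\eqref{e:N}, $\Phi(I)\subseteq F_x''$ holds exactly when $I\subseteq\da x$. The largest such $I$ in $E$ is $k(\da x)$, so
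\[
\ce{F_x}=\Phi(k(\da x)).
\]

Each $I\in E$ is the directed union of the ideals $k(\da y)$ with $y\in I$. So for every finite $M\subseteq\Phi(I)$ there is $y\in I$ with $M\subseteq\ce{F_y}\subseteq\Phi(I)$, and also $F_y\subseteq\Phi(I)$. Taking $I=k(\da x)$ gives (CA1), and the general case shows that $\Phi(I)$ satisfies (CA2). Finally, every continuous formal concept is a directed union of sets $\Phi(k(\da x))$, and so belongs to $\Phi(E)$. Hence $\BB=\Phi(E)\cong E$.
\end{proof}

We next put this in a form that is easy to apply. An embedding $f$ of a poset in a domain is \emph{strong} if $x<y$ implies $f(x)\ll f(y)$. For a poset $X$, let $2X$ be $X\times\{0,1\}$, where $(x,i)\leq(y,j)$ means that $x<y$, or that $x=y$ and $i\leq j$.

\begin{lemma}\label{l:transfer}
Let $D$ be a continuous domain.
\begin{enumerate}[(1)]
\item If some basis of $D$ embeds in $S(\PP)$, then $\PP$ carries $D$.
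\item If $\PP$ carries $D$, then $K(D)$ embeds in $S(\PP)$, and so does every poset $X$ for which $2X$ embeds strongly in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Theorem~\ref{t:rep} and Section~2.1.

For (2), let $D=\BB$. For each pair $a\ll b$ choose $F\in\FF$ with $a\subseteq\ce{F}$ and $F\subseteq b$, and put $s(a,b)=N(F)$. Note that $\ce{F}\subseteq b$. For two such pairs, \eqref{e:mono} yields
\[
b\subseteq a_1\ \Longrightarrow\ s(a,b)\subseteq s(a_1,b_1)\ \Longrightarrow\ a\subseteq b_1 .
\]
Hence $c\mapsto s(c,c)$ embeds $K(D)$. Likewise, if $f:2X\to D$ is a strong embedding, then $x\mapsto s(f(x,0),f(x,1))$ embeds $X$.
\end{proof}

\begin{corollary}\label{c:basic}
\begin{enumerate}[(1)]
\item $\PP$ carries an algebraic domain $D$ if and only if $K(D)$ embeds in $S(\PP)$.
\item $\PP$ carries a non-algebraic domain if and only if $\mathbb{Q}$ embeds in $S(\PP)$, if and only if $\PP$ carries $\II$.
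\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is immediate. A non-algebraic continuous domain has elements $a\ll b$ with no compact element between them. As in~\cite{JLL}, repeated interpolation between $a$ and $b$ gives a strong embedding of the dyadic rationals in $(0,1)$, and hence of the countable chain $2\mathbb{Q}$. So $\mathbb{Q}$ embeds in $S(\PP)$ if $\PP$ carries such a domain. If $\mathbb{Q}$ embeds in $S(\PP)$, then so does the basis $\mathbb{Q}\cap[0,1]$ of the non-algebraic domain $\II$.
\end{proof}

\subsection{Representations of $\omega$-continuous domains}

\begin{definition}
The \emph{tree context} $\TT$ has $W$ as its set of objects and as its set of attributes, with $N(u)=W_u$.
\end{definition}

\begin{proposition}\label{p:T}
The domains carried by $\TT$ are exactly the $\omega$-continuous domains.
\end{proposition}

\begin{proof}
A selection on $\TT$ is countable, so the resulting domain has a countable basis. For a nonempty clopen set $V\subseteq\{0,1\}^{\omega}$, consider the set of words all of whose infinite extensions lie in $V$. Membership in $V$ depends on finitely many letters, so this set is a finite union of sets $W_u$. This embeds the nonempty clopen sets, and hence every countable poset, in $S(\TT)$. Now apply Lemma~\ref{l:transfer}(1).
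\end{proof}

We shall show that every context carrying all these domains contains $\TT$. The first of the next two lemmas finds the objects, and the second finds the attributes.

\begin{lemma}\label{l:object}
Let $h:X\to S(\PP)$ be an embedding, and suppose that $X$ is the disjoint union of $\ua a$ and $\da b$. Then there is an object $p$ such that, for all $y\in X$, $p\in h(y)$ if and only if $a\leq y$.
\end{lemma}

\begin{proof}
Since $a\nleq b$, we can choose $p\in h(a)\setminus h(b)$. Every $h(y)$ either includes $h(a)$ or is included in $h(b)$, according as $a\leq y$ or not.
\end{proof}

\begin{lemma}\label{l:extract}
For $u,v\in W$, let $p_v$ be an object and $F_u$ a finite set of attributes, such that $p_v\in N(F_u)$ whenever $u\preceq v$. Then there are words $u_s,v_s$ and attributes $m_s\in F_{u_s}$, for $s\in W$, such that
\begin{enumerate}[(1)]
\item $s\preceq t$ implies $p_{v_t}\in N(m_s)$;
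\item $t\prec s$, $s\lft t$ and $t\lft s$ imply $v_t\prec u_s$, $u_s\lft v_t$ and $v_t\lft u_s$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $E\subseteq W$ \emph{dense above} $w$ if every extension of $w$ has an extension in $E$. If $E_1\cup\dots\cup E_n$ is dense above $w$, then some $E_i$ is dense above some extension of $w$. Indeed, if $E_1$ is not dense above $w$, then some $w_1\succeq w$ has no extension in $E_1$. So $E_2\cup\dots\cup E_n$ is dense above $w_1$, and we can use induction on $n$.

We construct the required data together with sets $E_s$ dense above $u_s$. At the empty word $s$, let $u_s$ be empty and $E_s=W$. Suppose that $u_s$ and $E_s$ are given. The finitely many sets $\set{v\in E_s}{p_v\in N(m)}$, for $m\in F_{u_s}$, cover $E_s\cap W_{u_s}$. So there are $m_s\in F_{u_s}$ and $w\succeq u_s$ such that
\[
E=\set{v\in E_s}{p_v\in N(m_s)}
\]
is dense above $w$. Choose $v_s\in E$ with $w\preceq v_s$, and put $u_{si}=v_si$ and $E_{si}=E$ for $i=0,1$.

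If $s\preceq t$, then $v_t$ lies in the set $E$ formed at $s$. This gives (1). Part (2) follows from $u_s\preceq v_s$ and $u_{si}=v_si$.
\end{proof}

Two more lemmas show that a single function space can serve as a test.

\begin{lemma}\label{l:strong}
Let $L$ be a continuous lattice and $C$ a Cantor space. Suppose that $r:L\to\mathcal{O}(C)$ preserves directed suprema and binary infima, and that $r\circ\sigma=\mathrm{id}$ for a monotone map $\sigma:\mathcal{O}(C)\to L$. Then every countable poset $X$ embeds strongly in $L$.
\end{lemma}

\begin{proof}
Let $x\mapsto C_x$ embed $X$ in the clopen subsets of $C$. We define $f:X\to L$ one point at a time. When $f$ is defined on a finite set $Y$, put
\[
w_x=\sigma(C_x)\wedge\bigwedge\set{f(z)}{z\in Y,\ x<z}\qquad(x\in X).
\]
We maintain the conditions $r(f(x))=C_x$ and $f(x)\ll w_x$ for all $x\in Y$.

Let $y\notin Y$. Then $r(w_y)=C_y$. For each $x\in Y$ with $x<y$ we have $w_x\leq w_y$, and we choose $g_x$ with $f(x)\ll g_x\ll w_x$. The elements way below $w_y$ form a directed set with supremum $w_y$, and $C_y$ is compact in $\mathcal{O}(C)$. So there is $f(y)\ll w_y$ that lies above all the $g_x$ and satisfies $r(f(y))=C_y$. Adding $y$ to $Y$ changes $w_x$ only when $x<y$, and for such $x\in Y$ we have $f(x)\ll g_x\leq w_x\wedge f(y)$. Thus the conditions are preserved.

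The first condition shows that $f$ reflects the order. The second shows that $x<z$ implies $f(x)\ll f(z)$.
\end{proof}

\begin{lemma}\label{l:fun}
Every countable poset embeds strongly in $[\II\to\II]$, and in $[[D\to D]\to[D\to D]]$ for every infinite continuous lattice $D$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{l:strong}. For $[\II\to\II]$, take a Cantor set $C\subseteq(0,1)$ and put
\[
r(f)=\set{t\in C}{f(t)>t},\qquad \sigma(V)(t)=t+\operatorname{dist}\big(t,(C\setminus V)\cup\{1\}\big).
\]
The set $r(f)$ is open because $f$ is lower semicontinuous, and $r$ preserves suprema and binary infima. The distance is a $1$-Lipschitz function of $t$ bounded by $1-t$, so $\sigma(V)$ is a continuous nondecreasing self-map of $\II$. Clearly $\sigma$ is monotone and $r(\sigma(V))=V$.

Now let $D$ be infinite and $E=[D\to D]$. There are Scott-open sets $U_n\subseteq D$ and points $c_n\in U_n$, for $n\geq1$, such that
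\[
c_n\nleq e_n,\qquad\text{where } e_n=\bigvee\set{c_m}{m\neq n,\ c_n\in U_m}.
\]
If $D$ has a chain $c_0<c_1<\cdots$, take $U_n=D\setminus\da c_{n-1}$. If it has a chain $c_1>c_2>\cdots$, take $U_n=D\setminus\da c_{n+1}$. Otherwise all elements of $D$ are compact, Ramsey's theorem gives an infinite antichain $(c_n)$, and we take $U_n=\ua c_n$.

For a set $A$ of positive integers, define $f_A\in E$ by $f_A(x)=\bigvee\set{c_n}{n\in A,\ x\in U_n}$. The map $A\mapsto f_A$ is Scott-continuous, and $n\in A$ holds exactly when $f_A(c_n)\nleq e_n$. So this map is a topological embedding for the Scott topologies. The sets $A$ that contain exactly one of $2n-1$ and $2n$ for each $n$ form a Cantor space. Hence $E$ has a Cantor subspace $C$.

Choose a nonempty Scott-open filter $U$ of $E$ with $\bot\notin U$, and put $r(g)=C\cap g^{-1}(U)$ for $g\in[E\to E]$. Then $r$ preserves directed suprema and binary infima. Let $\sigma(V)$ take the value $\top$ on the largest Scott-open set whose trace on $C$ is $V$, and the value $\bot$ elsewhere. Then $\sigma$ is monotone and $r\circ\sigma=\mathrm{id}$.
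\end{proof}

\begin{theorem}\label{t:tree}
The following are equivalent for a formal context $\PP$.
\begin{enumerate}[(1)]
\item $\PP$ carries every $\omega$-continuous domain.
\item $\PP$ carries $[\II\to\II]$.
\item $\PP$ carries $[[D\to D]\to[D\to D]]$ for some infinite continuous lattice $D$.
\item Every countable poset embeds in $S(\PP)$.
\end{enumerate}
Moreover, a context has a subcontext with these properties if and only if it contains $\TT$.
\end{theorem}

\begin{proof}
Condition (1) implies (2), and also (3) with $D=\II$. Each of (2) and (3) implies (4), by Lemmas~\ref{l:fun} and~\ref{l:transfer}(2). Condition (4) implies (1) by Lemma~\ref{l:transfer}(1).

By Proposition~\ref{p:T}, it remains to show that a context satisfying (4) contains $\TT$. Let $X$ consist of all the sets $\{v\}$, $W\setminus\{v\}$ and $W_v$, for $v\in W$, ordered by inclusion. Take an embedding $h:X\to S(\PP)$ and finite sets $F_u$ with $N(F_u)=h(W_u)$. Lemma~\ref{l:object}, applied to $a=\{v\}$ and $b=W\setminus\{v\}$, gives objects $p_v$ with
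\[
p_v\in N(F_u)\iff u\preceq v .
\]
Apply Lemma~\ref{l:extract}. If $s\preceq t$, then $p_{v_t}\in N(m_s)$. If $s\npreceq t$, then $u_s\npreceq v_t$, so $p_{v_t}$ lies outside $N(F_{u_s})\supseteq N(m_s)$. Since $\TT$ has no repeated rows or columns, the maps $t\mapsto p_{v_t}$ and $s\mapsto m_s$ are injective. They give a copy of $\TT$.
\end{proof}

\begin{corollary}
Suppose that the continuous lattices carried by a class of contexts are closed under $D\mapsto[D\to D]$. Then either all these lattices are finite, or one member of the class carries every $\omega$-continuous domain.
\end{corollary}

\begin{proof}
Use the implication from (3) to (1) in Theorem~\ref{t:tree}.
\end{proof}

Deleting objects can enlarge the class of carried domains, as the next example shows.

\begin{example}\label{e:random}
Regard the countable random bipartite graph as a context $\PP$. It contains every countable context, and in particular $\TT$. For each finite set $F$ of attributes and each $m\notin F$, some object has all the attributes in $F$ and fails $m$. Hence $S(\PP)$ is isomorphic to the poset of nonempty finite subsets of $P_a$. By Corollary~\ref{c:basic}, $\PP$ itself carries only algebraic domains.
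\end{example}

\begin{remark}
The last section of~\cite{WGL} raises the problem of relating continuous attribute concepts to the dually defined object concepts. Over a fixed context the two can differ widely. The attribute side of $\TT$ gives all $\omega$-continuous domains. In the transpose of $\TT$ every set $N(v)$ is finite, being the set of prefixes of $v$. So by Corollary~\ref{c:basic} the object side gives only algebraic domains.
\end{remark}

\subsection{Representations of non-algebraic domains}

The tree and a dense chain both produce non-algebraic domains. Exactly two further contexts are needed to complete the list.

\begin{definition}
For $\eps,\delta\in\{0,1\}$, the context $\TT_{\eps\delta}$ has $W$ as its set of objects and as its set of attributes. We let $v\in N(u)$ exactly in the following cases:
\begin{enumerate}[(1)]
\item $u\preceq v$;
\item $v\lft u$, $|v|\leq|u|$ and $\eps=1$;
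\item $v\lft u$, $|v|>|u|$ and $\delta=1$.
\end{enumerate}
\end{definition}

Put $B_u=\set{v}{v\leq_{KB}u}$. In all four contexts $W_u\subseteq N(u)\subseteq B_u$. The first inclusion is an equality in $\TT_{00}=\TT$, and the second is an equality in $\TT_{11}$. In the order $\leq_{KB}$, the word $u$ is the largest member of $N(u)$, and $v$ is the least word $u$ with $v\in N(u)$. So these contexts have no repeated rows or columns.

\begin{theorem}\label{t:four}
A formal context has a subcontext carrying a non-algebraic domain if and only if it contains one of $\TT_{00}$, $\TT_{01}$, $\TT_{10}$ and $\TT_{11}$.
\end{theorem}

\begin{proof}
For $u\in W$ put $F=\{u\}\cup\set{r0}{r1\preceq u}$. In each $\TT_{\eps\delta}$ we have
\[
B_u=\bigcup_{w\in F}W_w\subseteq N(F)\subseteq\bigcup_{w\in F}B_w=B_u .
\]
So $(W,\leq_{KB})$, and hence $\mathbb{Q}$, embeds in $S(\TT_{\eps\delta})$. By Corollary~\ref{c:basic}, $\TT_{\eps\delta}$ carries $\II$.

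For the converse we may assume that $\PP$ itself carries a non-algebraic domain. Then every countable chain embeds in $S(\PP)$. Let $h$ embed the chain $2(W,\leq_{KB})$, and choose finite sets $F_u$ with $N(F_u)=h(u,1)$. Lemma~\ref{l:object}, applied to $a=(v,1)$ and $b=(v,0)$, gives objects $p_v$ such that $p_v\in N(F_u)$ if and only if $v\leq_{KB}u$. Apply Lemma~\ref{l:extract}, and let $c(t,s)$ be $1$ if $p_{v_t}\in N(m_s)$ and $0$ otherwise. Then
\begin{equation}\label{e:partial}
c(t,s)=1\ \text{ if } s\preceq t,\qquad c(t,s)=0\ \text{ if } t\prec s\text{ or }s\lft t .
\end{equation}

The pairs with $t\lft s$ are handled by the standard method of envelopes; see~\cite[Chapter~6]{Tod}. Colour each tree map $e:W^{\leq2}\to W$ by the pair
\[
\big(c(e(0),e(10)),\ c(e(00),e(1))\big).
\]
Take $\varphi$ from Theorem~\ref{t:mil}, and let $(\eps,\delta)$ be the common colour.

Enumerate $W$ by length, and from left to right within each length. Let $n(s)\geq0$ be the index of $s$. Let $\psi(s)$ be the word of length $n(s)$ that has the letter $1$ exactly at the positions $n(r)$ with $r1\preceq s$, positions being counted from $0$. Then $ri\preceq s$ implies $\psi(r)i\preceq\psi(s)$, so $\psi$ preserves $\prec$ and $\lft$.

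Let $t\lft s$, and let $r$ be the longest common prefix of $t$ and $s$. If $|t|\leq|s|$, then $n(r)<n(t)<n(s)$, and $\psi(s)$ has the letter $0$ at position $n(t)$. So there is a tree map $e$ on $W^{\leq2}$ with root $\psi(r)$, with $e(0)=\psi(t)$ and with $e(10)=\psi(s)$. Here $e(1)$ is the prefix of $\psi(s)$ of length $n(t)$, and the other three values are arbitrary extensions of the required form. If $|t|>|s|$, then $n(r)<n(s)<n(t)$, and in the same way there is a tree map with $e(00)=\psi(t)$ and $e(1)=\psi(s)$. Therefore $c(\varphi\psi(t),\varphi\psi(s))$ equals $\eps$ in the first case and $\delta$ in the second.

Together with~\eqref{e:partial}, this shows that $c(\varphi\psi(t),\varphi\psi(s))=1$ exactly when $t\in N(s)$ in $\TT_{\eps\delta}$. As that context has no repeated rows or columns, $\PP$ contains it.
\end{proof}

\begin{proposition}\label{p:min}
None of the four contexts $\TT_{\eps\delta}$ contains another.
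\end{proposition}

\begin{proof}
Suppose that $\TT_{\eps\delta}$ contains $\TT_{\eps'\delta'}$. Up to a finite set, $N(u)$ equals $W_u$ when $\delta=0$ and equals $B_u$ when $\delta=1$.

We first show that $\delta'=\delta$. If $\delta=1$, any two sets $N(u)$ are comparable modulo finite sets. This property passes to subcontexts, and it fails for $N(0)$ and $N(1)$ when $\delta'=0$. If $\delta=0$, then for each $u$ only finitely many $w$ make both $N(w)\cap N(u)$ and $N(w)\setminus N(u)$ infinite, because any such $w$ satisfies $w\prec u$. This property also passes to subcontexts. It fails when $\delta'=1$, as $u=0$ and $w=1^j0$ for $j\geq1$ show.

If $\eps=0$, each object lies in only finitely many sets $N(u)$. If $\eps'=1$, the object $0$ lies in $N(u)$ for all $u\succeq1$. So it remains to exclude the case $\eps=1$, $\eps'=0$.

The sets $N(u)$ of $\TT_{11}$ form a chain, while $N(0)$ and $N(1)$ are incomparable in $\TT_{01}$. So $\TT_{11}$ does not contain $\TT_{01}$.

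Finally, suppose that injections $o$ on objects and $a$ on attributes give a copy of $\TT_{00}$ in $\TT_{10}$. For each $s$, all but finitely many of the words $o(t)$ with $t\succeq s$ extend $a(s)$. It follows that $a(s)$ and $a(s')$ are $\preceq$-comparable whenever $s\preceq s'$. It also follows that $a(0)$ and $a(1)$ are incomparable: if $a(i)\preceq a(j)$ with $i\neq j$, then $o(t)\in N(a(i))$ for some $t\succeq j$. So $a(i)\lft a(j)$, where $\{i,j\}=\{0,1\}$. Fix $t\succeq i$ with $o(t)\succeq a(i)$. Since $a$ is injective, some $s\succeq j$ has $a(s)\succeq a(j)$ and $|a(s)|\geq|o(t)|$. Then $o(t)\lft a(s)$, so $o(t)\in N(a(s))$. This contradicts $s\npreceq t$.
\end{proof}

\section{Representations over classes of formal contexts}

We now ask how complicated a context must be in order to carry a given domain.

\subsection{The VC-dimension of a domain}

\begin{definition}
Attributes $m_1,\dots,m_d$ are \emph{independent} if for every $J\subseteq\{1,\dots,d\}$ some object lies in $N(m_k)$ exactly for $k\in J$. The \emph{VC-dimension} of a context is the supremum of the sizes of its finite independent sets of attributes. For a continuous domain $D$, let $\vc(D)\in\{0,1,\dots,\infty\}$ be the least VC-dimension of a context carrying $D$.
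\end{definition}

The VC-dimension of a context is thus the dimension, in the sense of Vapnik and Chervonenkis~\cite{VC}, of the family of its rows. Any two sets $W_u$ are nested or disjoint, so $\TT$ has VC-dimension one. By Proposition~\ref{p:T}, larger values of $\vc$ can occur only for domains without a countable basis. The next lemma is where uncountability is used. Products of chains carry the product order.

\begin{lemma}\label{l:grid}
Let $d\geq1$, and let $\omega_1^d$ be covered by countably many sets. One of these sets, $Y$, has the following property. For every $R\geq1$ there are maps $a,y:\{1,\dots,R\}^d\to\omega_1^d$ such that each $y(j)$ lies in $Y$, all coordinates of each $a(i)$ are successor ordinals, and
\[
a(i)\leq y(j)\iff i\leq j .
\]
\end{lemma}

\begin{proof}
Call a subset of the one-point set $\omega_1^0$ \emph{large} if it is nonempty. Call $Y\subseteq\omega_1^{k+1}$ large if the section $\set{z}{(\xi,z)\in Y}$ is large for uncountably many $\xi$. By induction on $k$, the set $\omega_1^k$ is large, and a countable union is large only if one of its terms is. So some set $Y$ of the cover is large.

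We choose the coordinates of all the points $y(j)$ in $d$ rounds, keeping the section of $Y$ at $(y(j)_1,\dots,y(j)_k)$ large for every $j$. In round $k$, each $j$ then has uncountably many admissible values of $y(j)_k$. For $l=1,\dots,R$ in turn, choose a countable successor ordinal $\beta_{k,l}$ greater than all ordinals chosen so far. Then choose an admissible $y(j)_k\geq\beta_{k,l}$ for each $j$ with $j_k=l$.

After the last round we have $y(j)\in Y$. Put $a(i)_k=\beta_{k,i_k}$. Then $a(i)_k\leq y(j)_k$ if and only if $i_k\leq j_k$.
\end{proof}

For $d\geq1$, let $X_d=(\omega_1+1)^d$, and let $L_d$ be the lattice of nonempty lower sets of $X_d$. It is algebraic, and its compact elements are the finite nonempty unions of principal ideals. Put $L_\infty=\prod_{d\geq1}L_d$. This lattice is also algebraic; a tuple is compact when all its entries are compact and almost all are least. Each of these lattices has $\aleph_1$ compact elements.

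\begin{theorem}\label{t:vc}
Every $\omega$-continuous domain $D$ satisfies $\vc(D)\leq1$. On the other hand, $\vc(L_d)=d$ for every $d\in\{1,2,\dots,\infty\}$.
\end{theorem}

\begin{proof}
The first statement was shown above. Let $d$ be finite.

Consider the context $\PP_d=(X_d,X_d,\nleq)$, in which $N(y)=\da y$. We have $S(\PP_d)=K(L_d)$, so $\PP_d$ carries $L_d$. Given $d+1$ attributes, choose for each coordinate one attribute that minimizes it. Some attribute $y$ is never chosen, and every point below all the others is also below $y$. So these attributes are not independent, and $\vc(L_d)\leq d$.

Now let $\PP$ be any context carrying $L_d$. By Corollary~\ref{c:basic} there is an embedding $h:K(L_d)\to S(\PP)$. For $y\in\omega_1^d$ choose a finite set $F_y$ with $N(F_y)=h(\da y)$.

Let $a\in\omega_1^d$ have successor coordinates. The lower set $X_d\setminus\ua a$ is generated by $d$ points: the $k$th has the predecessor of $a_k$ in place $k$ and $\omega_1$ elsewhere. So it belongs to $K(L_d)$. Every lower set either includes $\da a$ or is included in $X_d\setminus\ua a$, and not both. Hence Lemma~\ref{l:object} gives an object $p_a$ with
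\begin{equation}\label{e:grid}
p_a\in N(F_y)\iff a\leq y .
\end{equation}

Cover $\omega_1^d$ by the sets $Y_n=\set{y}{|F_y|=n}$, and fix $n$ such that $Y_n$ is as in Lemma~\ref{l:grid}. For $y\in Y_n$ write $F_y=\{m_{y,1},\dots,m_{y,n}\}$. Take $R$ from Theorem~\ref{t:prod} for $d$ and $n$, and then take the maps $a$ and $y$ from Lemma~\ref{l:grid}.

A $d$-tuple of pairs $(\{i_1<j_1\},\dots,\{i_d<j_d\})$ determines points $i\leq j$ of $\{1,\dots,R\}^d$. By~\eqref{e:grid}, we can colour it by an index $c$ with $p_{a(i)}\in N(m_{y(j),c})$. Let $H_1,\dots,H_d$ be four-element sets on which the colour is a constant $c$. Name the elements of each $H_k$ by $0,1,2,3$ in increasing order.

For $1\leq k\leq d$, let $j^k\in H_1\times\dots\times H_d$ have the entry $1$ in place $k$ and $3$ elsewhere, and put $m_k=m_{y(j^k),c}$. For $J\subseteq\{1,\dots,d\}$, let $i^J$ have the entry $0$ at the places in $J$ and $2$ elsewhere. If $k\in J$, then $i^J$ is strictly below $j^k$ in every coordinate, so $p_{a(i^J)}\in N(m_k)$. If $k\notin J$, then $i^J\nleq j^k$, so $p_{a(i^J)}\notin N(m_k)$ by~\eqref{e:grid}. Thus $m_1,\dots,m_d$ are independent, and $\vc(L_d)=d$.

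Finally, every $K(L_d)$ embeds in $K(L_\infty)$. By Corollary~\ref{c:basic}, a context carrying $L_\infty$ carries every $L_d$, and so has infinite VC-dimension.
\end{proof}

\subsection{Forbidden finite subcontexts}

For a set $\mathcal{H}$ of finite contexts, let $\Forb(\mathcal{H})$ be the class of all contexts that contain no member of $\mathcal{H}$. A context is \emph{Ferrers} if its sets $N(m)$ form a chain. It is \emph{laminar} if any two of these sets are nested or disjoint. Both properties pass to subcontexts.

\begin{lemma}\label{l:finite}
Let $\mathbb{H}$ be a finite context with $k$ attributes and $l$ objects.
\begin{enumerate}[(1)]
\item If $\mathbb{H}$ is Ferrers, then each $\TT_{\eps\delta}$ contains $\mathbb{H}$.
\item If $\mathbb{H}$ is laminar, then $\TT$ contains $\mathbb{H}$.
\item Every context with $k+l$ independent attributes contains $\mathbb{H}$.
\end{enumerate}
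\end{lemma}

\begin{proof}
List the attributes as $m_1,\dots,m_k$ with $|N(m_1)|\geq\dots\geq|N(m_k)|$.

(1) In $\TT_{\eps\delta}$ we have $0^n\in N(0^j)$ if and only if $j\leq n$. Send $m_i$ to $0^{il}$. Send the objects that fail exactly $i$ attributes to distinct words $0^n$ with $il\leq n<(i+1)l$.

(2) For an object $g$, let $w(g)$ be the word of length $k$ whose $i$th letter is $1$ exactly when $g\in N(m_i)$. For $j<i$, the set $N(m_i)$ is included in or disjoint from $N(m_j)$. So the words $w(g)$ with $g\in N(m_i)$ share a prefix $u_i$ of length $i$, which ends in $1$. If $N(m_i)$ is empty, put $u_i=1^i$. Then $g\in N(m_i)$ if and only if $u_i\preceq w(g)$. Append distinct suffixes to the words $w(g)$ to make them distinct.

(3) Use $k$ of the independent attributes to reproduce the rows of $\mathbb{H}$, and the other $l$ to ensure that the chosen objects are distinct.
\end{proof}

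\begin{theorem}\label{t:forb}
Let $\mathcal{H}$ be a set of finite contexts.
\begin{enumerate}[(1)]
\item $\Forb(\mathcal{H})$ carries a non-algebraic domain if and only if no member of $\mathcal{H}$ is Ferrers.
\item $\Forb(\mathcal{H})$ carries every $\omega$-continuous domain if and only if no member of $\mathcal{H}$ is laminar.
\item $\Forb(\mathcal{H})$ carries every continuous domain if and only if $\mathcal{H}$ is empty.
\end{enumerate}
The three conditions are equivalent to carrying $\II$, $[\II\to\II]$ and $L_\infty$, respectively.
\end{theorem}

\begin{proof}
(1) If no member of $\mathcal{H}$ is Ferrers, then the Ferrers context $\TT_{11}$ lies in the class, and it carries $\II$. Conversely, a context carrying a non-algebraic domain contains every finite Ferrers context, by Theorem~\ref{t:four} and Lemma~\ref{l:finite}(1).

(2) If no member of $\mathcal{H}$ is laminar, then the laminar context $\TT$ lies in the class, and Proposition~\ref{p:T} applies. Conversely, a context carrying $[\II\to\II]$ contains every finite laminar context, by Theorem~\ref{t:tree} and Lemma~\ref{l:finite}(2).

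(3) If $\mathcal{H}$ is empty, use Proposition~\ref{p:wgl}. Conversely, a context carrying $L_\infty$ contains every finite context, by Theorem~\ref{t:vc} and Lemma~\ref{l:finite}(3).
\end{proof}

\begin{remark}
In the language of Shelah~\cite{She}, omitting a finite Ferrers context means that the incidence relation is stable. Omitting some finite context means that it lacks the independence property. For the classes $\Forb(\mathcal{H})$, stability is therefore equivalent to the algebraicity of all carried domains, and the independence property is equivalent to carrying all continuous domains.
\end{remark}

\section{Conclusions and future work}

The kernel operator and the selection of~\cite{WGL} leave much freedom, but the underlying table still limits the domains that can be represented. When passage to subcontexts is allowed, four tables account for all failures of algebraicity, and the binary tree alone accounts for universality among $\omega$-continuous domains. VC-dimension one is enough for countable bases, while bases of size $\aleph_1$ give a strict hierarchy.

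Two questions are left open. The first is to describe explicitly the domains carried by $\TT_{01}$ and $\TT_{10}$. By the results of Section~3, both contexts carry $\II$ and neither carries $[\II\to\II]$. The second is to find an analogue of Theorem~\ref{t:tree} for a single context and all domains with a basis of size $\aleph_1$. Theorem~\ref{t:vc} shows that infinite VC-dimension is necessary for this, but it gives no sufficient condition.

\end{document}
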